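# Limits on Precomputing Optimal Refueling Policies for All Tank Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin reduced optimal refueling to shortest paths in a transition graph of quadratic size, built for one tank capacity. We study how far such precomputation can go when the capacity is given only at query time. Suppose that $n^{\delta\log n}$ summaries of an $n$-vertex network with numbers of polylogarithmic length are stored, and that each query is answered from one of them. For acyclic networks, the optimal summary size is $n^{1+\sqrt{1-4\delta}\pm o(1)}$ bits when $0<\delta<1/4$, and polylogarithmic when $\delta>1/4$. The lower bound is unconditional and allows any encoding. For general networks we match it up to $O(\delta^2)$ in the exponent. The proofs also show that the optimal cost in an acyclic network, as a function of the capacity, has $n^{(1/4\pm o(1))\log n}$ linear pieces in the worst case. This determines the constant in the bounds of Gusfield and Carstensen for parametric shortest paths in acyclic graphs.

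## 1 Introduction

A refueling policy tells a vehicle which route to follow and how much fuel to buy along it, subject to the capacity $U$ of its tank. Cheapest policies can be found in linear time on a fixed route [11] and in polynomial time in general networks [9]. Lin [10] showed that two states per vertex, empty and full, are enough: optimal policies are shortest paths in a transition graph with $2n$ vertices and $O(n^2)$ arcs. This solves the all-pairs problem in $O(n^3)$ time, or in $O(n^3\log k)$ time with at most $k$ stops. A trip with arbitrary initial and final fuel levels can then be planned in $O(n^2)$ time. Dorfman et al. [5] express the reduction through min-plus products, which can now be computed in truly subcubic time for polynomially bounded integers [1]. The transition graph, however, serves a single value of $U$. Dorfman et al. ask whether a network can be preprocessed to answer queries quickly when they specify the capacity and the stop bound.

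The closest earlier work concerns shortest paths whose arc weights are affine in a parameter. Gusfield [8] showed that the distance has at most $n^{\log n+O(1)}$ linear pieces. Carstensen [3] and Mulmuley and Shah [12] give graphs with $n^{\Omega(\log n)}$ pieces, and Gajjar and Radhakrishnan [6] make them planar. To our knowledge, the constant in the exponent has remained unknown even for acyclic graphs, which are the setting of [6]. Chakraborty et al. [4] study preprocessing for this problem. Counting pieces rules out a small explicit table, but it leaves open whether a few small graphs could cover all parameter values.

In this paper, we first construct networks whose optimal policy reads the binary digits of $U$ and runs a prescribed branching program on them. We then sharpen Gusfield's count. This gives the following results, none of which relies on a complexity assumption. Logarithms are to base 2.

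1. The optimal cost has $n^{(1/4\pm o(1))\log n}$ pieces in the worst acyclic network, and at most $n^{(1/2+o(1))\log n}$ pieces in any network (Theorem 2).
2. Suppose that the numbers have polylogarithmic length and each query uses one of $K$ stored summaries. If $K=n^{o(\log n)}$, some summary needs $n^{2-o(1)}$ bits, essentially the size of Lin's graph. For acyclic networks and $K=n^{\delta\log n}$, the optimal size falls from $n^2$ to $n$ as $\delta$ rises to $1/4$, and then collapses (Corollary 1).
3. In the same model with at most $k$ stops, where $(\log\log n)^3\le\log k=o(\log n)$, the size drops from nearly quadratic to polylogarithmic at $K=n^{(1\pm o(1))\log k}$ (Corollary 2).
4. A query may instead combine stored values by a $(\min,+)$ circuit chosen from the capacity alone. With polynomially many stored values, monotone and continuous in the fuel consumptions, it must read $\Omega(n^2/\log^4 n)$ of them (Theorem 5).

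Results 2–4 answer the question of [5] negatively in these two models. They do not exclude an unrestricted oracle that makes many adaptive memory accesses.

## 2 The Variable-Capacity Refueling Problems

**Definition 1. (Networks and cost curves).** A network is a directed graph on $n$ vertices with a source $s$, a destination $t$, a fuel consumption $X(u,v)\ge0$ on each arc, and a price $P(v)\in[0,\infty]$ at each vertex. A policy for capacity $U$ is a walk from $s$ to $t$, with purchases along it, such that the tank starts empty and its level stays in $[0,U]$. A stop is a visit at which fuel is bought.

Let $c_k(U)$ be the least cost of a policy with at most $k$ stops, and let $c=c_\infty$. The *number of pieces* of $c_k$ is the least number of intervals partitioning $[0,\infty)$ such that $c_k$ is affine or infinite on each.

**Remark:** These are the $[L,L]$ policies of [10], with the lower fuel limit $L$ shifted to zero.

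**Definition 2. (Summary schemes).** A network is *short* if its consumptions and finite prices are integers of at most $\log^4 n$ bits. Fix $n$ and $k$. A $(K,B)$-scheme for a class of networks is a function $\Psi$ with the following property. Each network in the class has a set of at most $K$ strings of at most $B$ bits, its *summaries*, such that for every integer $U\ge0$ some summary $\sigma$ satisfies $\Psi(\sigma,U)=c_k(U)$.

Let $B_k(n,K)$ be the least possible $B$ for short networks, and $B^{\rm ac}_k(n,K)$ the least for short acyclic networks. We omit $k$ when it is infinite.

**Remark:** Computing the summaries, choosing one, and evaluating $\Psi$ are all free. A summary can be a transition graph, a sparsified version of it, or anything else. A data structure with $S$ cells of $W$ bits that answers queries with $p$ adaptive probes gives an $(S^p,pW)$-scheme, whose summaries are the sequences of cell contents read.

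**Definition 3. ($(\min,+)$ oracles).** Consider a family of networks indexed by $Y\in[0,1]^E$, in which each consumption is a constant or a constant plus a coordinate of $Y$. A $(\min,+)$ oracle stores continuous nondecreasing real functions of $Y$. For each capacity $U$ in a given set, it has a circuit that outputs $c(U)$ for all $Y$. The inputs of the circuit are stored values and real constants. Its gates are minimum, sum, and multiplication by a positive constant.

**Remark:** This extends the semigroup model of range searching [18]. The circuit may depend on $U$ in any way, but not on $Y$.

An *affine graph* on an interval is a simple directed graph whose arc weights are affine functions of a parameter in that interval. We require it to be acyclic or to have nonnegative weights throughout the interval.

**Lemma 1. (Transition graphs for all capacities).** The capacities split into $O(n^6)$ intervals. On each there is an affine graph with $2n$ vertices, in which $c_k(U)$ is the least weight of a path with at most $k$ arcs between two fixed vertices. If the network is acyclic, so are these graphs. If it is short, their coefficients are integers of polylogarithmic length.

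*Proof.* We use Lin's reduction [10, Theorem 5] in the form given in [5, Lemma 3.3 and Theorem 3.2]. Let $\hat X$ be the shortest distance under $X$. The states are the pairs $(v,a)$ with $a\in\{0,U\}$. For every vertex $z$ with $\hat X(u,z)\le a$ and $\hat X(z,v)+b\le U$, there is an arc from $(u,a)$ to $(v,b)$ of weight
$$P(z)\max\{0,\ \hat X(u,z)+\hat X(z,v)+b-a\},$$
where $\infty\cdot0=0$. The cited results say that $c_k(U)$ is the least weight of a path from $(s,0)$ to $(t,0)$ with at most $k$ arcs.

Cut the capacities at the at most $n^3$ values $\hat X(u,z)+\hat X(z,v)$, treating each value as an interval of its own. On each interval the arcs are fixed and their weights are affine. A further $O(n^3)$ cuts per interval fix the cheapest arc for every pair of states.

Loops can be deleted. So can each arc $(v,U)\to(v,0)$, since it can be merged with the next arc of a path, or with the previous arc if it is the last, at no extra weight. In an acyclic network, the remaining arcs respect a topological order with $(v,0)$ placed just before $(v,U)$. ∎

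## 3 Combinatorial Properties of Optimal Policies under a Variable Capacity

In this section, we first bound the number of paths that can be optimal in an affine graph. We then construct networks that attain the acyclic bound and can be programmed. The next section uses both to determine the size of summaries.

**Definition 4. (Canonical paths).** Give the $i$th arc of an affine graph the secondary weight $2^i$. The *canonical* path between two vertices, at a parameter value, is the shortest path of least secondary weight. A path is called canonical if it is canonical at some value.

Fix a finite set of sample values such that every canonical path is canonical at one of them. The *birth* of a path is the first such sample. When a canonical path is split at an interior vertex, its *younger half* is the half born later, with ties broken by a fixed rule.

**Remark:** Subpaths of a canonical path are canonical at the same value. The values at which a path is canonical form an interval, since they form an intersection of half-lines.

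**Lemma 2. (Recovering a path from a chain of halves).** Let $Q_0,\dots,Q_r$ be canonical paths, each the younger half of its predecessor under some split, where $Q_r$ is a single arc. Then their endpoints determine $Q_0$. In particular, an affine graph on $N$ vertices has $2^{O(\log^2N)}$ canonical paths.

*Proof.* Both halves of $Q_i$ are canonical at the birth of $Q_i$, and each is canonical at its own birth. Hence the older half is canonical at the birth of the younger half. So $Q_{i+1}$ and the endpoints of $Q_i$ determine $Q_i$.

Splitting in the middle gives $r\le\lceil\log N\rceil$, with at most $2N$ choices of new endpoints at each step. ∎

This is essentially Gusfield's argument. We improve it by choosing split vertices that are cheap to name.

**Lemma 3. (Counting canonical paths).** Let an affine graph have $N$ vertices, and let $2\le h\le N$. Put $x=\log N$, $\eta=\log h$ and $\eta'=\min\{\eta,x/2\}$. The number of canonical paths with at most $h$ arcs is at most
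$$2^{\eta x-\eta^2/2+O(x^{3/2}\log x)}.$$
If the graph is acyclic, it is at most
$$2^{\eta'(x-\eta')+O(x^{3/2}\log x)}.$$

*Proof.* Number the vertices, in topological order if the graph is acyclic. Put $g=\lceil\sqrt x\rceil$ and $J=\lfloor\eta/g\rfloor$, and let $\theta$ be a large constant times $x^2$. Let $H_0$ be the vertex set. For $j<J$, form $H_{j+1}$ by keeping each vertex of $H_j$ independently with probability $2^{-g}$. Put $H_{J+1}=\emptyset$. We require the following for $0\le j\le J$.

(a) A canonical path with at most $h$ arcs whose interior avoids $H_{j+1}$ has at most $\theta2^g$ interior vertices in $H_j$.

(b) Any $p$ consecutive vertices include at most $\theta\max\{1,p2^{-gj}\}$ vertices of $H_j$.

For one path and $j<J$, condition (a) fails with probability at most $(1-2^{-g})^{\theta2^g}\le2^{-\theta}$. Chernoff's bound gives the same estimate for (b), and for (a) with $j=J$, where the mean is at most $h2^{-gJ}\le2^g$. By Lemma 2 there are $2^{O(x^2)}$ requirements, so we can fix sets that satisfy all of them.

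*The encoding.* Given a canonical path with at most $h$ arcs, record its endpoints and perform rounds $j=J,\dots,0$. At the start of round $j$, the interior of the current path avoids $H_{j+1}$. Its interior vertices in $H_j$ cut it into $q\le\theta2^g+1$ segments.

Choose a binary tree whose leaves are these segments in order. Descend from the root, always into the younger half, and make the leaf reached the current path. Record the number $s_j$ of splits made and, for each split, its vertex and the side kept.

After round 0 a single arc remains, so by Lemma 2 the record determines the path. Both choices of trees below give
$$s_j\le g':=g+\log\theta+4 .$$
The endpoints and the numbers $s_j$ therefore take $O(x)$ bits.

*General graphs.* Use balanced trees. By (b), a split in round $j$ takes $x-gj+O(\log x)$ bits. The total is at most
$$\sum_{j=0}^{J}g'\,(x-gj+O(\log x))=\eta x-\eta^2/2+O(x^{3/2}\log x).$$

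*Acyclic graphs.* The *span* of a path is the difference between the numbers of its endpoints. Let $p_j$ be the span at the start of round $j$, and $p_{-1}$ the final span. In round $j$, give a segment of span $p$ the mass $1/(2q)+p/(2p_j)$. These masses sum to 1. Gilbert and Moore [7] show that, for any ordered masses with sum 1, some ordered binary tree has each leaf of mass $\mu$ at depth at most $\log(1/\mu)+2$. With this tree,
$$s_j\le\min\{\log q,\ \log(p_j/p_{j-1})\}+3 .$$

Put $S=\sum_js_j$ and $\Delta=\sqrt x\log x$. The two terms of the minimum give
$$\sum_{i\le j}s_i\le gj+O(\Delta),\qquad \sum_{i>j}s_i\le x-\log p_j+O(\Delta).$$
Adding them shows that $\log p_j-gj\le x-S+O(\Delta)$ in every round.

A split vertex in round $j$ lies in $H_j$, between the two endpoints known at the start of the round. By (b), the split takes at most $\max\{0,x-S\}+O(\Delta)$ bits. Also $S\le(J+1)g'\le\eta+O(\Delta)$. The total length is thus at most
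$$S\max\{0,x-S\}+O(x\Delta)\le\eta'(x-\eta')+O(x\Delta).\qquad∎$$

We turn to the construction. Fix $d\ge1$ and a power of two $w\ge2$. An *input* is an integer $\lambda\in[0,w^d)$. It has $m=d\log w$ bits, and base-$w$ digits $\lambda_1,\dots,\lambda_d$, most significant first.

The idea of shifting a path between recursive copies, to make it depend on one more digit, comes from [3,12]. Those constructions, as presented in [6], use three copies per digit. Ours uses two, which is what Lemma 3 demands. It also returns its register unchanged whatever that register holds, in the manner of Ben-Or and Cleve [2].

**Definition 5. (The reader).** The reader has layers $0,\dots,2^{d+1}-1$. Each layer has vertices $0,\dots,Z-1$, where $Z=(d+1)w$. Step $i$ leads from layer $i-1$ to layer $i$. If $i=(2a+1)2^{j-1}$, the step has *level* $j$ and *sign* $\varepsilon_i=(-1)^a$.

The middle step $i=2^d$ has the arcs $z\to z$. Every other step has all arcs $z\to z+\varepsilon_ir$ with $0\le r<w$ that stay in range.

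For a path with vertices $z_0,z_1,\dots$, put $r_i=|z_i-z_{i-1}|$ and $y_i=z_ir_i$. For a step $i$ of level $j\le d$, define
$$\varphi_i=w^{d-j}r_i(r_i+1)-(2\lambda+1)r_i+2\varepsilon_i\sum_{h<j}w^{d-h}\big(y_{i+2^{h-1}}-y_{i-2^{h-1}}\big).$$
Let $\Phi_j$ be the sum of $\varphi_i$ over the steps of level $j$. The weight of the path is $\sum_{j=1}^dM^{d+1-j}\Phi_j$, where $M$ is an integer greater than $28\cdot2^dZw^d$.

The path is *honest* for $\lambda$ if $r_i=\lambda_j$ at every step $i$ of every level $j\le d$.

**Remark:** Each $r_i$ and $y_i$ depends on a single arc. Moreover, $\lambda$ occurs only in multiples of $\lambda r_i=\lambda\varepsilon_i(z_i-z_{i-1})$. The weight of a path therefore has the form
$$\sum_e a(e)-\lambda\sum_vq(v),\tag{1}$$
summed over its arcs and vertices. Here $a(e)$ and $q(v)$ are integers of absolute value at most $M^{d+2}$.

**Lemma 4. (Shortest paths in the reader are honest).** For every input $\lambda$ and every $z_0<w$, there is exactly one honest path from $z_0$, and it ends at $z_0$. Its weight $F(\lambda)$ does not depend on $z_0$. Every other path from $z_0$ to the last layer has weight at least $F(\lambda)+M/2$.

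*Proof.* Each level $j\le d$ has an even number of steps, whose signs alternate starting with $+$. So on an honest path $z_i-z_0$ is always the sum of a subset of the digits, and it is zero at the end. In particular, the path stays in range.

Suppose that a path is honest at all levels below $j$, and let $i$ have level $j$. For $h<j$, the steps $i^\pm=i\pm2^{h-1}$ have level $h$. All steps between them, other than $i$, have level below $h$. Hence $z_{i^+}-z_{i^-}=\varepsilon_ir_i+\kappa$, where $\kappa$ depends only on $\lambda$, $i$ and $h$. It follows that
$$\varepsilon_i(y_{i^+}-y_{i^-})=\lambda_hr_i+\varepsilon_i\lambda_h\kappa .$$

Put $p=\sum_{h<j}\lambda_hw^{d-h}$. Up to a term that depends only on $\lambda$ and $i$, the value $\varphi_i$ equals $\psi(r_i)$, where
$$\psi(r)=w^{d-j}r(r+1)+(2p-2\lambda-1)r .$$
We have
$$\psi(r)-\psi(r-1)=2(p+rw^{d-j}-\lambda)-1 .$$
This is at most $-1$ for $r\le\lambda_j$, and at least $1$ for $r>\lambda_j$. So $\Phi_j$ takes a value independent of $z_0$ if the path is also honest at level $j$. Otherwise it exceeds that value by at least 1.

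Every path has $|\varphi_i|\le7Zw^d$, so $|\Phi_j|\le(M-1)/4$. If $j$ is the lowest dishonest level, the weight exceeds $F(\lambda)$ by at least
$$M^{d+1-j}-\frac{M-1}{2}\sum_{h=j+1}^{d}M^{d+1-h}\ \ge\ \frac{M^{d+1-j}}2\ \ge\ \frac M2.\qquad∎$$

**Definition 6. (Programs).** A program of length $T$ has layers $0,\dots,T$, each with nodes $0,\dots,w-1$. Its $i$th instruction names one bit of the input and gives two sets of arcs $E_i^0,E_i^1$ from layer $i-1$ to layer $i$. Arc weights lie in $[0,\Omega]$, where $\Omega\ge1$ is an integer.

On input $\lambda$, the arcs of $E_i^b$ are available if the named bit equals $b$. Let $\mathrm{val}(\lambda)$ be the least weight of an available path from node 0 of the first layer to node 0 of the last.

**Theorem 1. (Networks that run programs on the capacity).** There are an integer $C$ and a function $f$, depending only on $w,d,T,\Omega$, with the following property. Every program has an acyclic network with at most $15\,T2^d(d+1)w$ vertices in which
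$$c_k(C+\lambda)=\mathrm{val}(\lambda)+f(\lambda)$$
for all $k\ge9\,T2^d$ and all inputs with $\mathrm{val}(\lambda)<\infty$. The program's weights enter only as additive terms of consumptions. If they are integers, all numbers in the network are integers of $O(d(m+\log(T\Omega)))$ bits.

*Proof.* Take $M=28\cdot2^dZw^d+2T\Omega+1$. We first build a layered graph $H$ with weights of the form (1).

Keep the nodes of the program, with $q=0$. For instruction $i$, which names a bit of some digit $\lambda_j$, take two readers indexed by $b\in\{0,1\}$. In reader $b$, delete from step $2^{j-1}$ every arc whose value $r$ does not have $b$ in that bit position. Join node $z$ of layer $i-1$ to the first-layer vertex $z$ of both readers, at weight 0. For each arc $(z,z')\in E_i^b$, join the last-layer vertex $z$ of reader $b$ to node $z'$ of layer $i$, at the weight of that arc. Let $s$ and $t$ be node 0 of the first and last program layers.

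Honest paths survive exactly in the reader selected by the named bit. By Lemma 4, the $s$–$t$ paths that are honest in every reader correspond to the available paths of the program, with weights increased by $TF(\lambda)$. Every other path weighs at least $TF(\lambda)+M/2>TF(\lambda)+T\Omega$. Hence
$$\mathrm{dist}_H(\lambda)=TF(\lambda)+\mathrm{val}(\lambda).\tag{2}$$
The graph $H$ has at most $5T2^d(d+1)w$ vertices, and each $s$–$t$ path has $\ell=T(2^{d+1}+1)$ arcs.

We now turn $H$ into a network. Put
$$\Lambda=w^d,\quad N_0=M^{d+2},\quad N_1=N_0+\Lambda(2N_0+1),\quad C=2N_1 .$$
Replace each vertex $v\ne t$ by a chain $v\to v'\to v''$ with
$$P(v)=0,\quad P(v')=q(v)+N_0+1,\quad P(v'')=1,\quad X(v,v')=C,\quad X(v',v'')=\Lambda .$$
Replace each arc $(v,u)$ of $H$ by an arc $(v'',u)$ with consumption $a(v,u)-\Lambda P(v')+N_1$, which lies in $[0,C]$. Put $P(t)=0$.

Let $U=C+\lambda$ for a real $\lambda\in[0,\Lambda]$, and consider travel along $v,v',v'',u$. The vehicle reaches $v'$ with at most $\lambda$ units. It must buy at least $\Lambda-\lambda$ units at $v'$, and at least $\Lambda-\lambda+X(v'',u)$ units at $v'$ and $v''$ together. Since $P(v')\ge1$, it pays at least
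$$P(v')(\Lambda-\lambda)+X(v'',u)=a(v,u)-\lambda q(v)+N_1-\lambda(N_0+1).$$
It pays exactly this by filling up at $v$, buying $\Lambda-\lambda$ units at $v'$, and buying $X(v'',u)$ units at $v''$. This takes at most $3\ell\le9T2^d$ stops over the whole route. Therefore
$$c_k(C+\lambda)=\mathrm{dist}_H(\lambda)+\ell\,\big(N_1-\lambda(N_0+1)\big)\qquad(0\le\lambda\le\Lambda).\tag{3}$$
Equations (2) and (3) give the claimed identity. All numbers are $M^{O(d)}$, which gives the bound on their length. ∎

**Theorem 2. (The number of pieces).**

(i) For $k\le2n$, the curve $c_k$ has at most $n^{\log k+O(1)}$ pieces. If $k\ge32$ and $4k\log k\le n$, some acyclic network has at least $\big(n/(4k\log k)\big)^{\log k-5}$ pieces.

(ii) The maximum number of pieces of $c$ over acyclic networks is $n^{(1/4\pm o(1))\log n}$. Over all networks it is at most $n^{(1/2+o(1))\log n}$.

*Proof.* For the upper bound in (i), we apply Gusfield's recurrence to each graph of Lemma 1. Let $\pi_k$ bound the number of pieces of a distance restricted to $k$ arcs. Such distances are concave, so splitting at a middle vertex gives $\pi_1=1$ and
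$$\pi_k\le2n(\pi_{\lfloor k/2\rfloor}+\pi_{\lceil k/2\rceil}).$$
Thus $c_k$ has $O(n^6)(4n)^{\lceil\log k\rceil}$ pieces. The upper bounds in (ii) follow from Lemmas 1 and 3 with $h=N=2n$. In all these bounds, each finite piece is the weight of a path in a graph of Lemma 1.

For the lower bounds, let $d=\lfloor\log(k/9)\rfloor$, and let $w$ be the largest power of two not exceeding $n/(2k\log k)$. Apply Theorem 1 to the program of length one with $E_1^0=E_1^1=\{(0,0)\}$, at weight zero. The network has at most $n$ vertices, and we pad it with isolated ones.

Each input $\lambda$ has a unique shortest path in $H$, and different inputs have different paths. By uniqueness, these paths have different affine weights, and each is shortest on an interval of positive length. By (3), both $c_k$ and $c$ have at least $w^d$ pieces. This proves (i). Taking $k=\lceil\sqrt n\rceil$ completes (ii). ∎

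**Remark:** The graph $H$ and Lemma 3 give the same value $n^{(1/4\pm o(1))\log n}$ for parametric shortest paths in acyclic graphs.

## 4 Bounding Precomputation for the Variable-Capacity Refueling Problems

We now use programs to spread $w^2$ independent numbers over the cost curve, in such a way that even a very small fraction of the curve depends on half of them. Using extractors for this purpose follows the idea of extractor codes [15].

**Lemma 5. (Linear extractors [16,14]).** For large $m$ and $m^{1/3}\le r\le m/4$, there are $D=2^{O(\log^2m)}$ linear maps $h_1,\dots,h_D:\mathbb F_2^m\to\mathbb F_2^r$ such that every set of at least $2^{4r}$ points is mapped by some $h_i$ onto at least half of $\mathbb F_2^r$.

*Proof.* Trevisan's construction, in the version of Raz, Reingold and Vadhan and with a linear code, is a strong extractor for min-entropy $4r$. It has output length $r$, error $1/4$ and seed length $O(\log^2m)$, and it is linear for each seed. Apply it to the uniform distribution on the set. For some seed the output is within distance $1/4$ of uniform, so its support contains at least half of $\mathbb F_2^r$. ∎

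**Theorem 3. (Lower bound for summaries).** There is $\rho=2^{O((\log\log n)^2)}$ such that the following holds for large $n$. Let $d\ge8$, and let $w\ge n^{1/3}$ be a power of two. If $\rho2^dw\le n$, $k\ge\rho2^d$ and $K\le w^{d-8}$, then
$$B_k^{\rm ac}(n,K)\ge w^2/2-\rho .$$

*Proof.* Apply Lemma 5 with $m=d\log w\le\log^2n$ and $r=2\log w$. View each output as a pair of nodes in $\{0,\dots,w-1\}$. Choose tables $Y_1,\dots,Y_D$ of size $w\times w$, with independent entries uniform in $\{0,\dots,2^{m+1}-1\}$.

The program has $D$ stages, and stage $i$ starts at node 0. It has four parts.

1. Read the $m$ bits, adding the corresponding columns of the first half of $h_i$ to the current node over $\mathbb F_2$.
2. Move from any node $u$ to any node $v$, at weight $Y_i(u,v)$.
3. Read the bits again, adding the columns of the second half of $h_i$.
4. Follow an instruction whose only arc is $(0,0)$.

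All weights outside part 2 are zero. The only available path has $(u,v)=h_i(\lambda)$ in stage $i$, so
$$\mathrm{val}(\lambda)=\sum_{i=1}^DY_i(h_i(\lambda)).$$

The length is $T=D(2m+2)$. Choose $\rho$ of the stated order so that $\rho\ge15T(d+1)$ for all admissible $d$ and $w$. Theorem 1 gives an acyclic network with at most $n$ vertices and numbers of $O(\log^3n)$ bits. After padding to $n$ vertices, it is short. Neither $C$ nor $f$ depends on the tables.

Consider a $(K,B)$-scheme, and put $a=w^2/2$. For every choice of tables, some summary $\sigma$ gives the correct value of $c_k(C+\lambda)$ for at least $w^d/K\ge w^8$ inputs. By Lemma 5, there are an index $i$ and $a$ of these inputs with distinct images under $h_i$.

Now fix a string $\sigma$, an index $i$, and $a$ inputs with distinct images under $h_i$. Condition on all tables except $Y_i$. Correctness on these inputs prescribes $a$ different entries of $Y_i$, so it has probability at most $2^{-(m+1)a}$. A union bound over the strings, the indices and the inputs gives
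$$1\le2^{B+1}\cdot D\cdot2^{ma}\cdot2^{-(m+1)a}.$$
Hence $B\ge a-\log D-1\ge w^2/2-\rho$. ∎

The matching summaries are smaller transition graphs. They use the hitting-set technique of Ullman and Yannakakis [17].

**Theorem 4. (Upper bound for summaries).** Let $2\le h\le2n$, and let $R$ be the general bound of Lemma 3 for $N=2n$. There is $K=O(n^6R)$ with
$$B(n,K)\le(n/h)^2\log^{O(1)}n .$$
The same holds for $B^{\rm ac}$ when $R$ is the acyclic bound.

*Proof.* Take an interval of Lemma 1. Cut it wherever a path with at most $h$ arcs starts or ceases to be canonical. This gives at most $2R+1$ subintervals. On each, the canonical paths with at most $h$ arcs form a fixed set of at most $N^2$ paths.

A greedy choice gives $O((N/h)\log N)$ *hubs* that meet the interior of each such path with exactly $h$ arcs. Add the source and destination states to the hubs. The summary is the graph on the hubs with one arc for each of the fixed paths joining two hubs, labeled by its affine weight. It has the claimed size.

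For $U$ in the subinterval, split the canonical path from source to destination at its hubs. Every part has fewer than $h$ arcs, since otherwise its first $h$ arcs would have an interior hub. So every part is an arc of the summary. Conversely, every arc of the summary represents a path. The distance in the summary at $U$ is therefore $c(U)$. ∎

**Corollary 1. (The tradeoff without a stop bound).** Let $K=n^{\delta\log n}$ for a fixed $\delta>0$.

(i) If $\delta<1/4$, then
$$B^{\rm ac}(n,K)=n^{1+\sqrt{1-4\delta}\pm o(1)}.$$
If $\delta>1/4$, then $B^{\rm ac}(n,K)\le\log^{O(1)}n$.

(ii) If $\delta<1/4$, then
$$n^{1+\sqrt{1-4\delta}-o(1)}\le B(n,K)\le n^{2\sqrt{1-2\delta}+o(1)}.$$
The two exponents differ by $O(\delta^2)+o(1)$.

Moreover, if $K=n^{o(\log n)}$, then both $B$ and $B^{\rm ac}$ are $n^{2\pm o(1)}$.

*Proof.* For $\delta<1/4$, let $\gamma\in(0,1/2)$ satisfy $\gamma(1-\gamma)=\delta$. Then $2-2\gamma=1+\sqrt{1-4\delta}$.

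Fix $\gamma'\in(\gamma,1/2)$. Take $d=\lfloor\gamma'\log n\rfloor$, and let $w$ be the largest power of two with $\rho2^dw\le n$. Then $w=n^{1-\gamma'-o(1)}$, and $w^{d-8}\ge K$ for large $n$. Theorem 3 gives the lower bound $n^{2-2\gamma'-o(1)}$.

For $\gamma'\in(0,\gamma)$, Theorem 4 with $h=\lceil n^{\gamma'}\rceil$ uses at most $K$ summaries on acyclic networks. Each has $n^{2-2\gamma'+o(1)}$ bits. Letting $\gamma'$ tend to $\gamma$ from both sides proves the first part of (i) and the lower bound in (ii).

On general networks, Theorem 4 applies whenever $\gamma'-\gamma'^2/2<\delta$, which gives the upper bound in (ii). For acyclic networks with $\delta>1/4$, store each piece of Theorem 2 as a summary.

The final lower bound follows by letting $\delta$ tend to zero. The final upper bound follows by storing the network itself. ∎

**Remark:** By the remark after Definition 2, a data structure with polynomially many cells that makes $o(\log n)$ probes must read $n^{2-o(1)}$ bits for some short network and some capacity.

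**Corollary 2. (The threshold for $k$ stops).** Suppose that $(\log\log n)^3\le\log k=o(\log n)$, and fix $\epsilon\in(0,1)$. Then
$$B_k^{\rm ac}\big(n,n^{(1-\epsilon)\log k}\big)\ge n^{2-o(1)},\qquad B_k\big(n,n^{\log k+O(1)}\big)\le\log^{O(1)}n .$$

*Proof.* Take $d=\lfloor\log(k/\rho)\rfloor=(1-o(1))\log k$, and let $w$ be the largest power of two not exceeding $n/k$. Then $w=n^{1-o(1)}$, and Theorem 3 gives the lower bound. For the upper bound, store each piece of Theorem 2(i) as a summary. ∎

Finally, we let a query combine any number of stored values. The proof uses a covering argument in the style of Nechiporuk [13].

**Theorem 5. (Lower bound for $(\min,+)$ oracles).** For every constant $\alpha\ge1$ and large $n$, there are a family of acyclic $n$-vertex networks and a set of capacities with the following property. Every $(\min,+)$ oracle that stores at most $n^\alpha$ values reads $\Omega(n^2/\log^4n)$ of them for some capacity. Storing and reading the $O(n^2)$ variable consumptions is always sufficient.

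*Proof.* Let $d=\lceil\alpha\rceil+4$. Choose a power of two $w=\Theta(n/\log n)$ small enough that Theorem 1, with $T=2m+3$, gives at most $n$ vertices. Then $m=O(\log n)$ and $w^{d-3}\ge n^\alpha$.

Choose vectors $a_u\in\mathbb F_2^m$ for $0\le u<w/2$ such that any $2m+1$ of them are simultaneously orthogonal to at most $w^2$ inputs. Random vectors have this property with positive probability. Indeed, a violation gives $2m+1$ indices and $2\log w$ independent inputs orthogonal to their vectors. This has probability at most
$$w^{2m+1}\cdot w^{2m}\cdot w^{-2(2m+1)}<1 .$$
Put $A_\lambda=\{u:\langle a_u,\lambda\rangle=0\}$.

The nodes of the program are pairs consisting of an index and a parity bit. The program chooses $u$ and computes $\langle a_u,\lambda\rangle$. If the result is zero, it moves to any $v$ at weight $Y(u,v)\in[0,1]$. It then computes $\langle a_v,\lambda\rangle$ and ends only if this is zero. For nonempty $A_\lambda$, Theorem 1 gives
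$$c(C+\lambda)=f(\lambda)+\min_{u,v\in A_\lambda}Y(u,v).$$
We use the capacities $C+\lambda$ with $A_\lambda$ nonempty. The formula shows that reading all of $Y$ is sufficient.

For a continuous nondecreasing function $g$ of $Y$, let $R(g)$ be the set of coordinates such that any decrease of that coordinate, starting from the all-ones point, strictly decreases $g$. At a sum gate, $R$ is the union of the sets of the arguments. Positive scaling preserves $R$. At a minimum gate, $R$ is the union over the arguments that attain the minimum at the all-ones point, by continuity.

The set $R$ of the output is $A_\lambda\times A_\lambda$. It is therefore the union of the sets $R(g)$ of some of the stored values that the circuit reads.

The average of $|A_\lambda|$ over all inputs is at least $w/4$, and $|A_\lambda|\le w/2$. So at least a third of the inputs have $|A_\lambda|\ge w/8$. Call a stored value *wide* if the pairs in $R(g)$ involve more than $2m$ indices. A wide value satisfies $R(g)\subseteq A_\lambda\times A_\lambda$ for at most $w^2$ inputs.

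Since $n^\alpha w^2<w^d/3$, some input has $|A_\lambda|\ge w/8$ and admits no wide value. For this input, each set in the union has at most $4m^2$ pairs. The circuit must read at least $w^2/(256m^2)=\Omega(n^2/\log^4n)$ stored values. ∎

**Remark:** Two questions remain open. For networks with cycles, the constant in Theorem 2(ii) lies between $1/4$ and $1/2$. For unrestricted oracles with polynomial space, our results give no polynomial lower bound on the query time.
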